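\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\naf}{\mathbf{not}\,}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\body}{\mathit{body}}
\newcommand{\WS}{\mathit{WS}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\Nor}{\mathit{Nor}}
\newcommand{\Dis}{\mathit{Dis}}
\newcommand{\Epi}{\mathit{Epi}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\pick}{\mathit{pick}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\done}{\mathit{done}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title{One Rule Is Enough: Sharp Complexity Bounds for\\ Rational Answer Set and World View Semantics}
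\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rational semantics of Shen and Eiter takes the minimal well-supported models of a logic program as its answer sets, and forms world views by maximizing epistemic negation. Shen and Eiter classified five reasoning tasks for six classes of finite propositional programs in the polynomial hierarchy, reaching $\Sigma^p_5$. We strengthen this classification in three ways. First, inference from world views is $\Sigma^p_5$-hard already for simple normal epistemic programs extended by a single fact $a\mid H$, where $H$ is a formula. If heads must be atomic, two extra rules suffice, while with one the problem is $\Sigma^p_4$-complete. Second, for every task and class we give an algorithm that runs in linear time for bounded primal treewidth $k$. Its dependence on $k$ is a tower of height at most five, with $k\log k$ on top for atomic heads and $k$ for arbitrary heads. Under the Exponential Time Hypothesis, each tower is optimal up to a constant factor in the top exponent. Third, we classify the same tasks for quantifier-free programs with function symbols over the Herbrand universe. There, world view existence is $\Sigma^1_3$-complete for normal programs and $\Sigma^1_4$-complete for disjunctive programs.
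\end{abstract}

\section{Introduction}

In answer set programming, a problem is described by rules and its solutions are read off from distinguished models of these rules. The language began with normal programs \cite{GL88} and was later enriched with disjunction \cite{GL91} and epistemic operators \cite{G91,SE16}. In its general form, a rule is an expression
\begin{equation}\label{eq:rule}
H_1\mid\cdots\mid H_m\leftarrow B,
\end{equation}
where $B$ and the $H_i$ are formulas that may contain epistemic negations $\naf F$.

Shen and Eiter \cite{SE25} derived a semantics for such rules from a refinement of Gelfond's rationality principle. A \emph{rational answer set} is a minimal well-supported model. A \emph{rational world view} is a self-reproducing collection of rational answer sets that satisfies a maximal set of epistemic negations. Their main complexity result \cite[Table~2]{SE25} covers five tasks for six classes of programs. Its strongest entry says that deciding whether an atom is true in some rational world view is $\Sigma^p_5$-complete \cite[Theorem~22]{SE25}.

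The reductions behind this entry use arbitrarily many disjunctive rules and arbitrarily many rules with complex bodies. One may hope that a program which uses these features sparingly is easier.
\begin{quote}
\textbf{Q1:} How many rules beyond simple normal ones does it take to reach the full complexity?
\end{quote}
Shen and Eiter leave the efficient evaluation of their classes as an open issue. Treewidth is the standard way to obtain efficient algorithms for structured instances, but completeness results do not determine their cost.
\begin{quote}
\textbf{Q2:} What is the best running time for each task in terms of treewidth?
\end{quote}
They also point out that the semantics extends to programs with variables by grounding. With function symbols the grounding is infinite, and their classification no longer applies.
\begin{quote}
\textbf{Q3:} What is the complexity in the presence of function symbols?
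\end{quote}

\paragraph{Goal and main contributions.} We answer the three questions as follows.
\begin{enumerate}
\item One rule is enough. Adding a single fact $a\mid H$ to simple normal epistemic programs raises the complexity of inference from $\Sigma^p_3$ to $\Sigma^p_5$. With atomic heads, two rules are sufficient and, unless the polynomial hierarchy collapses, necessary (Theorems~\ref{th:few} and~\ref{th:one}).

\item For all thirty combinations of a task and a class, we give algorithms that are linear for bounded primal treewidth, with matching lower bounds under the Exponential Time Hypothesis (ETH) (Theorems~\ref{th:upper} and~\ref{th:lower}). Under ETH these bounds separate atomic heads from arbitrary heads, which the polynomial hierarchy does not distinguish.

\item For quantifier-free programs with function symbols, we prove completeness of all tasks for levels of the analytical hierarchy, up to $\Sigma^1_4$ (Theorem~\ref{th:inf}). As a consequence, some finite program has a rational world view exactly if there is a non-constructible real (Corollary~\ref{cor:L}).
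\end{enumerate}
All lower bounds come from the same few program transformations. Some entries for simple normal programs were known before; Section~\ref{sec:related} identifies them and credits the techniques that we use.

\paragraph{Organisation.} Section~\ref{sec:prelim} recalls the semantics, and Section~\ref{sec:enc} presents the transformations. Sections~\ref{sec:few}, \ref{sec:tw} and~\ref{sec:inf} treat Q1, Q2 and Q3. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and conclude. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Formulas are classical propositional formulas over a countable set of atoms. An interpretation $I$ is a set of atoms, and $\neg I^-=\{\neg p\mid p\notin I\}$. An \emph{epistemic formula} is a Boolean combination of atoms and epistemic negations $\naf F$, where $F$ is a formula. A \emph{program} is a countable family of rules (\ref{eq:rule}) built from epistemic formulas. It is \emph{epistemic-free} if $\mathbf{not}$ does not occur in it. A \emph{fact} is a rule with body $\top$, which we omit.

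A rule is \emph{normal} if $m=1$. It has an \emph{atomic head} if all $H_i$ are atoms or the head is $\bot$. It is \emph{simple} if, in addition, its body is a conjunction of expressions $L$, $\naf L$ and $\neg\naf L$ with $L$ a literal. These terms apply to a program if they apply to all its rules. The six classes arise by combining normal or \emph{disjunctive} (any $m$) with simple, atomic-head or \emph{general} (any formulas).

We give the semantics in the equivalent form provided by \cite[Theorems~4 and~6]{SE25}.

\begin{definition}[Rational answer sets]\label{def:as}
Let $I$ be a classical model of an epistemic-free program $\Pi$. A \emph{selection} for $I$ picks, for each rule $r$ whose body is true in $I$, a head formula $\sel(r)$ of $r$ that is true in $I$. Let $S_\sel$ be the least set $S$ that contains $\sel(r)$ for each such rule with $S\cup\neg I^-\models\body(r)$. The selection \emph{supports} $I$ if $S_\sel\cup\neg I^-\models p$ for all $p\in I$. The models supported by some selection are \emph{well-supported} and form the set $\WS(\Pi)$. Its $\subseteq$-minimal members are the \emph{answer sets} and form the set $\AS(\Pi)$.
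\end{definition}

Replacing a formula by an equivalent one does not change $\WS(\Pi)$. For a simple normal program, $\WS(\Pi)$ is the set of stable models \cite{SE25}.

\begin{definition}[Rational world views]
An epistemic negation $\naf F$ is true in a collection of interpretations if $F$ is false in some member. For a set $\Phi$ of epistemic negations of $\Pi$, the reduct $\Pi^\Phi$ replaces $\naf F$ by $\top$ if it is in $\Phi$, and by $\neg F$ otherwise. The set $\Phi$ is a \emph{candidate} if $\AS(\Pi^\Phi)\neq\emptyset$ and $\Phi$ consists of exactly those epistemic negations of $\Pi$ that are true in $\AS(\Pi^\Phi)$. The \emph{world views} are the collections $\AS(\Pi^\Phi)$ for $\subseteq$-maximal candidates $\Phi$.
\end{definition}

The tasks for epistemic-free programs are to decide whether (R1) an answer set exists, (R2) a formula holds in some answer set, and (R3) a formula holds in all answer sets. The tasks for epistemic programs are to decide whether (E1) a world view exists, and (E2) an epistemic formula holds in all members of some world view.

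Put $d=0$ for the normal classes and $d=1$ for the disjunctive ones. The \emph{height} $h$ of a task is
\[
h=1\ \text{ for (R1)},\qquad h=1+d\ \text{ for (R2), (R3)},\qquad h=2+d\ \text{ for (E1)},\qquad h=3+d\ \text{ for (E2)}.
\]
Put $c=0$ for the simple classes and $c=1$ for the others. The classification of Shen and Eiter states that, for finite programs, (R3) is $\Pi^p_{h+c}$-complete and every other task is $\Sigma^p_{h+c}$-complete.

The \emph{primal graph} of an instance has the atoms as vertices. Two atoms are adjacent if they occur in the same rule or both occur in the query. For a CNF, clauses take the place of rules. A \emph{tree decomposition} assigns a bag $\chi(t)$ of vertices to each node $t$ of a tree, so that each edge lies in a bag and the nodes containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The \emph{treewidth} of an instance is the least width of a decomposition of its primal graph. Let $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. ETH says that, for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\varepsilon v})$ \cite{IPZ}.

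\section{Encoding Quantifier Alternations in Logic Programs}\label{sec:enc}

\subsection{Well-supportedness in terms of closed families}

The following notion lets us argue about well-supportedness without iterating a fixpoint operator.

\begin{definition}
Let $\sel$ be a selection for a model $I$. A family $\cJ$ of subsets of $I$ with $I\in\cJ$ is \emph{closed} if, for every rule $r$ whose body holds throughout $\cJ$, also $\sel(r)$ holds throughout $\cJ$.
\end{definition}

Given a set $U$ of atoms and $\alpha\subseteq U$, we write $\Pi[\alpha]$ for the result of replacing the atoms of $\alpha$ by $\top$ and those of $U\setminus\alpha$ by $\bot$.

\begin{lemma}\label{lem:closed}
Let $\Pi$ be epistemic-free.
\begin{enumerate}
\item[(i)] The models of $S_\sel\cup\neg I^-$ form the largest closed family. Thus $\sel$ supports $I$ iff $\{I\}$ is the only closed family.
\item[(ii)] Well-supported models contain only atoms that occur in heads. If $\Pi$ is normal, then $\WS(\Pi)=\AS(\Pi)$.
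\item[(iii)] (Splitting) Let $\Pi=\Pi_1\cup\Pi_2$, and let $U$ contain all atoms of $\Pi_1$ but no atom occurring in a head of $\Pi_2$. Then $\WS(\Pi)=\{\alpha\cup J\mid \alpha\in\WS(\Pi_1),\ J\in\WS(\Pi_2[\alpha])\}$.
\end{enumerate}
\end{lemma}

\subsection{Alternations from entailment and from minimality}

A \emph{module} with inputs $X$ is an epistemic-free program in whose heads no atom of $X$ occurs. A \emph{test} is a normal module $P$. It \emph{accepts} $\alpha\subseteq X$ if $\WS(P[\alpha])\neq\emptyset$, and \emph{rejects} $\alpha$ otherwise. All auxiliary atoms introduced below are fresh.

Let $\Ch(Z)=\{x\leftarrow\neg\bar x,\ \bar x\leftarrow\neg x\mid x\in Z\}$. Its stable models encode the subsets of $Z$ and are pairwise incomparable. If the test $P$ has inputs $X\cup Z$, then by splitting, $\Ch(Z)\cup P$ accepts $\alpha\subseteq X$ iff $P$ accepts $\alpha\cup\zeta$ for some $\zeta\subseteq Z$.

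Let $\varphi(X,Y)$ be a CNF, and let $\varphi'$ result from renaming each $x\in X$ to $x'$. With
\[
Q=\{y\leftarrow p\mid y\in Y\}\cup\{\bot\leftarrow\neg p\},\qquad
Q'=Q\cup\{x'\leftarrow x,\ \ \bot\leftarrow x'\wedge\neg x\mid x\in X\},
\]
we define three tests with inputs $X$:
\[
P_1=Q\cup\{p\leftarrow\neg\varphi\},\qquad
P_2=Q'\cup\{p\vee\varphi'\},\qquad
P_3=Q'\cup\{p\vee C\mid C\text{ a clause of }\varphi'\}.
\]

\begin{lemma}\label{lem:unsat}
Each of $P_1$, $P_2$ and $P_3$ accepts $\alpha$ iff $\varphi(\alpha,Y)$ is unsatisfiable.
\end{lemma}

A module $G$ with a distinguished non-input atom $a$ \emph{defines} a property $R$ if, for every input $\alpha$, the program $G[\alpha]$ has an answer set, and $R(\alpha)$ holds iff some answer set of $G[\alpha]$ contains $a$.

Let $P$ be a test. Fix a fact $H_0$ of $P$; by default, we add a fresh atom $b$ to $P$ as a fact and take $H_0=b$. Let $A$ be a set of non-input atoms that includes all those of $P$. Put
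\begin{align*}
\Nor(P)&=\Ch(\{a\})\cup\{H\leftarrow B\wedge a\ :\ (H\leftarrow B)\in P\},\\
\Dis(P)&=\{\,a\mid H_0\,\}\cup\{q\leftarrow a\ :\ q\in A\}\cup\{H\leftarrow B\wedge\neg a\ :\ (H\leftarrow B)\in P\setminus\{H_0\}\}.
\end{align*}
The infinite program $\Dis^\infty(P)$ has in addition, for all $i\in\mathbb N$, the rules
\begin{equation}\label{eq:down}
e,\qquad e_i\mid e,\qquad e_i\leftarrow a,\qquad e_{i+1}\leftarrow e_i,\qquad z\leftarrow e_i,\qquad \bot\leftarrow\neg z.
\end{equation}

\begin{lemma}\label{lem:dis}
(i) $\Nor(P)$ defines the property ``$P$ accepts $\alpha$''. Now let $P$ have inputs $X\cup Z$, and let $R(\alpha)$ say that $P$ rejects $\alpha\cup\zeta$ for some $\zeta\subseteq Z$. Then (ii) $\Ch(Z)\cup\Dis(P)$ defines $R$, and (iii) $(\Ch(Z)\cup\Dis^\infty(P))[\alpha]$ has an answer set iff $R(\alpha)$ holds.
\end{lemma}

\begin{example}\label{ex}
Let $P=\{b\}\cup\Ch(\{y\})\cup\{\bot\leftarrow x\wedge y,\ \bot\leftarrow x\wedge\bar y\}$ with input $x$. If $x$ is false, the well-supported models of $\Dis(P)$ are $\{b,y\}$, $\{b,\bar y\}$ and $M=\{a,b,y,\bar y\}$, so $M$ is not an answer set. If $x$ is true, only $M$ remains, and it is an answer set. Under the Gelfond--Lifschitz (GL) semantics $M$ is rejected in both cases, since $\{b\}$ satisfies the reduct with respect to $M$. The rational semantics judges each smaller model by its own reduct, and this is why one disjunctive fact can complement an entire test.
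\end{example}

\subsection{Alternations from epistemic negation}

For a module $G$ with inputs $W\cup X$, where $W\cap X=\emptyset$, let $\Epi(G)$ consist of $G$ and the rules
\begin{align}
&x\leftarrow\naf\bar x,\qquad \bar x\leftarrow\naf x &&(x\in W\cup X),\label{eq:guess}\\
&\on\leftarrow\naf\neg\on,\qquad \off\leftarrow\neg\on,\qquad x\leftarrow\off,\qquad \bar x\leftarrow\off &&(x\in X),\label{eq:mode}\\
&u\leftarrow a\wedge\on,\qquad v\leftarrow\naf v\wedge\naf\neg u.\label{eq:kill}
\end{align}
The infinite program $\Epi^\infty(G)$ has in addition, for all $i\in\mathbb N$, the rules
\begin{equation}\label{eq:up}
f_i\leftarrow\on\wedge\naf\neg f_i,\qquad \bot\leftarrow f_{i+1}\wedge\neg f_i,\qquad z'\leftarrow\neg f_i,\qquad\bot\leftarrow\neg z'.
\end{equation}

\begin{lemma}\label{lem:epi}
Let $G$ define $R$, and let $\sigma$ and $\alpha$ range over the subsets of $W$ and $X$, respectively.
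\begin{enumerate}
\item[(i)] The atom $\off$ is true in some world view of $\Epi(G)$ iff $\exists\sigma\forall\alpha\,R(\sigma\cup\alpha)$.
\item[(ii)] If $W=\emptyset$ and $X$ is finite, then $\Epi(G)\cup\{\on\}$ has a world view iff $\exists\alpha\,\neg R(\alpha)$.
\item[(iii)] $\Epi^\infty(G)$ has a world view iff $\exists\sigma\forall\alpha\,R(\sigma\cup\alpha)$.
\end{enumerate}
\end{lemma}

\subsection{The generic reduction}\label{sec:generic}

Let $\varphi$ be a 3-CNF without empty clauses over disjoint sets $V_1,\dots,V_\ell$ of variables, and put
\begin{equation}\label{eq:psi}
\Psi_1=\exists V_1\,\varphi,\qquad\Psi_{i+1}=\exists V_{i+1}\neg\Psi_i.
\end{equation}
We call $\Psi_\ell$ an \emph{$\ell$-formula}. Evaluating $\ell$-formulas is $\Sigma^p_\ell$-complete \cite{Wr}. A \emph{test for $\Psi_j$} has inputs $V_{j+1}\cup\dots\cup V_\ell$ and accepts exactly the assignments that satisfy $\Psi_j$.

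Fix $d$ and a task of height $h$. Let $\ell=j+h-1$, and let $P$ be a finite test for $\Psi_j$. Put $G=\Nor(P)$ if $d=0$, and $G=\Ch(V_{j+1})\cup\Dis(P)$ if $d=1$. The \emph{generic instance} is
\begin{itemize}
\item for (R1), the program $P$;
\item for (R2) and (R3), the program $G$ with the query $a$ and $\neg a$, respectively;
\item for (E1), the program $\Epi(G)\cup\{\on\}$, where $W=\emptyset$ and $X=V_\ell$;
\item for (E2), the program $\Epi(G)$ with the query $\off$, where $W=V_\ell$ and $X=V_{\ell-1}$.
\end{itemize}

\begin{lemma}\label{lem:generic}
The generic instance is a yes-instance (for (R3), a no-instance) iff $\Psi_\ell$ is true. It is computable from $P$ in polynomial time, and its treewidth exceeds that of $P$ by at most a constant.
\end{lemma}

\section{Complexity with Few Exceptional Rules}\label{sec:few}

Programs in this section and the next are finite. We call a rule \emph{exceptional} if it is not both simple and normal.

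\begin{theorem}\label{th:few}
For each class below, (R3) remains $\Pi^p_{h+c}$-hard and the other four tasks remain $\Sigma^p_{h+c}$-hard if no exceptional rules are allowed other than the listed ones:
\begin{enumerate}
\item[(i)] simple disjunctive programs: one fact $a\mid b$;
\item[(ii)] normal programs with atomic heads: one rule $p\leftarrow B$;
\item[(iii)] disjunctive programs with atomic heads: one fact $a\mid b$ and one rule $p\leftarrow B$;
\item[(iv)] general disjunctive programs: one fact $a\mid H$.
\end{enumerate}
Here $a,b,p$ are atoms and $B,H$ are epistemic-free formulas. In particular, (E1) is $\Sigma^p_4$-complete and (E2) is $\Sigma^p_5$-complete for simple normal epistemic programs extended by a single fact.
\end{theorem}

Under the GL semantics, by contrast, one fact $a\mid b$ leaves brave reasoning in NP. Each minimal model of a reduct is then the least model of one of two Horn programs.

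It is natural to try to merge the two rules of (iii) into one rule $a\mid p\leftarrow B$. This fails, because once $B$ has been derived for a well-supported model, it need not be checked again for smaller models.

\begin{theorem}\label{th:one}
For programs with atomic heads and at most one exceptional rule, (R1) and (R2) are $\Sigma^p_2$-complete, (R3) is $\Pi^p_2$-complete, (E1) is $\Sigma^p_3$-complete, and (E2) is $\Sigma^p_4$-complete.
\end{theorem}

Without exceptional rules, (E2) is in $\Sigma^p_3$. Hence none of the rule counts in Theorem~\ref{th:few} can be lowered unless the polynomial hierarchy collapses.

\begin{remark}
Our queries are atoms, except for the negated atom used for (R3). The caption of \cite[Table~2]{SE25} asserts hardness for atomic queries throughout, but for (R3) with disjunction this would collapse the hierarchy. Every well-supported model of a finite program includes an answer set. So an atom holds in all answer sets iff it holds in all well-supported models, which is a $\Pi^p_{1+c}$ condition.
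\end{remark}

\section{Computation and Treewidth}\label{sec:tw}

Let $n$ be the size of an instance, and let $k$ be the maximum of its treewidth and $2$.

\paragraph{Overview of the results.} The next two theorems are summarized in Table~\ref{tab:tw}.

\begin{theorem}\label{th:upper}
A task of height $h$ can be solved in time $\exp_h(O(k\log k))\cdot n$ for programs with atomic heads, and in time $\exp_{h+1}(O(k))\cdot n$ for general programs.
\end{theorem}

\begin{theorem}\label{th:lower}
Under ETH, a task of height $h$ cannot be solved in time $\exp_h(o(k\log k))\cdot n^{O(1)}$ for simple programs, nor in time $\exp_{h+1}(o(k))\cdot n^{O(1)}$ for general programs. For the disjunctive classes, both bounds hold with at most one non-normal rule, a fact $a\mid b$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
\toprule
\multicolumn{2}{l}{program} & (R1) & (R2), (R3) & (E1) & (E2)\\
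\midrule
normal & simple, atomic head & $\exp_1(k\log k)$ & $\exp_1(k\log k)$ & $\exp_2(k\log k)$ & $\exp_3(k\log k)$\\
 & general & $\exp_2(k)$ & $\exp_2(k)$ & $\exp_3(k)$ & $\exp_4(k)$\\
\midrule
disjunctive & simple, atomic head & $\exp_1(k\log k)$ & $\exp_2(k\log k)$ & $\exp_3(k\log k)$ & $\exp_4(k\log k)$\\
 & general & $\exp_2(k)$ & $\exp_3(k)$ & $\exp_4(k)$ & $\exp_5(k)$\\
\bottomrule
\end{tabular}
\caption{Dependence on primal treewidth, up to a constant factor in the top exponent (optimal under ETH)}\label{tab:tw}
\end{table}

Complex bodies cost a level of the polynomial hierarchy but nothing here, since with atomic heads each entailment check takes place within one bag. Formulas in heads make entailment a global question and cost an exponential. Also, brave reasoning for simple disjunctive programs is $\Sigma^p_2$-complete under both the GL and the rational semantics. Under the former it needs only $\exp_2(O(k))\cdot n^{O(1)}$ time \cite{JPW}, so under ETH the latter is strictly more expensive.

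\paragraph{Derivation of the results.} We first recognize well-supported models by a tree automaton. Minimality, the candidate condition and maximality then cost one exponential each.

Fix a rooted tree decomposition of width $O(k)$ in which every node has at most two children. Each rule is placed at a node whose bag contains its atoms, with at most one rule per node. An \emph{automaton} has, for each node $t$, a set of states and a set of transitions. A transition consists of a label, a state of $t$ and a state of each child. A labelling of the nodes is \emph{accepted} if it has a \emph{run}, that is, a choice of states that forms a transition at every node. The \emph{size} of the automaton is the largest number of states of a node. We identify an interpretation $I$ with the labelling $t\mapsto I_t=I\cap\chi(t)$.

\begin{lemma}\label{lem:aut}
For epistemic-free $\Pi$, the set $\WS(\Pi)$ is accepted by an automaton of size $\exp_2(O(k))$, and by one of size $\exp_1(O(k\log k))$ if heads are atomic. In each case the states depend only on the decomposition, and the only rule on which the transitions at $t$ depend is the rule at $t$.
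\end{lemma}

For the factor $\log k$ in the lower bounds we need a test that has smaller treewidth than the formula it checks. Hecher \cite{H23} obtained such a decrease for plain satisfiability. We give a short construction that allows inputs.

\begin{lemma}\label{lem:compress}
From a 3-CNF $\varphi(X,Y)$ without empty clauses and a tree decomposition of it of width $\kappa\ge2$, one can compute in polynomial time a simple test for $\exists Y\varphi$ that has inputs $X$ and treewidth $O(\kappa/\log\kappa)$.
\end{lemma}

\section{Extension to Programs with Function Symbols}\label{sec:inf}

A \emph{program with function symbols} is a finite set of rules whose formulas are built, without quantifiers and equality, from first-order atoms. It stands for the countable program consisting of its ground instances over the Herbrand universe. We impose no safety condition, and queries are ground. Completeness refers to computable many-one reductions.

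\begin{theorem}\label{th:inf}
For programs with function symbols, the tasks are complete for the following levels of the analytical hierarchy:
\begin{center}
\upshape
\begin{tabular}{lccccc}
\toprule
program & (R1) & (R2) & (R3) & (E1) & (E2)\\
\midrule
normal & $\Sigma^1_1$ & $\Sigma^1_1$ & $\Pi^1_1$ & $\Sigma^1_3$ & $\Sigma^1_3$\\
disjunctive & $\Sigma^1_2$ & $\Sigma^1_2$ & $\Pi^1_2$ & $\Sigma^1_4$ & $\Sigma^1_4$\\
\bottomrule
\end{tabular}
\end{center}
Membership holds for general programs. Hardness holds for simple programs with one constant and one unary function symbol.
\end{theorem}

The pattern differs from the finite one in two respects. Complex formulas no longer matter, because entailment is arithmetical. Moreover, existence becomes as hard as inference, because minimal well-supported models and maximal candidates need not exist. The rules (\ref{eq:down}) and (\ref{eq:up}) exploit this.

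\begin{corollary}\label{cor:L}
There is a simple normal epistemic program with function symbols for which ZFC proves that it has a rational world view iff there is a non-constructible real. Hence world view existence can be changed by forcing. The answers to (R1)--(R3) cannot.
\end{corollary}

\section{Related Work}\label{sec:related}

\subsection{Complexity of rational semantics}

The closest work is \cite{SE25}, which builds on the well-justified semantics \cite{S14}, the determining inference semantics \cite{SE19} and the world view framework of \cite{SE16}. Aguado et al.\ \cite{ACMPV} show that the models obtained from head selections coincide, for simple disjunctive programs, with justified models and with the stable models of forks.

Several of our devices have precedents. The rules (\ref{eq:guess})--(\ref{eq:kill}) adapt the epistemic guess, the mode switch and the elimination rule of \cite{SE16,SE25}. The test $P_1$ follows hardness proofs for ultimate stable models \cite{DMT} and for well-supportedness \cite{SE25}. The rules $q\leftarrow a$ use the saturation idea of Eiter and Gottlob \cite{EG95}, and Lemma~\ref{lem:closed}(iii) is a version of the splitting theorem \cite{LT}. What we add here is that one fact complements an arbitrary test, that the same fact can also carry the entailment check, and that this is impossible with atomic heads unless the hierarchy collapses.

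\subsection{Treewidth}

Earlier bounds for logic programs concern the GL semantics, which agrees with the rational one on simple normal programs. For these programs, the entries for (R1)--(R3) in Table~\ref{tab:tw} follow from \cite{FH19,H22}, and Fandinno and Hecher \cite{FH23} proved the bound corresponding to (E1). Disjunctive epistemic programs over the GL semantics are treated in \cite{HMW,FHP}.

Ordering the atoms of each bag is taken from \cite{FH19,H22}. Storing assignments in derivation orders is Hecher's idea \cite{H23}. Our treatment of formula heads uses the classical fact that pairwise consistency implies global consistency on join trees \cite{BFMY}. Theorem~\ref{th:lower} rests on the lower bound of Fichte, Hecher and Pfandler \cite{FHP} for quantified Boolean formulas.

\subsection{Programs with variables}

The entries for (R1)--(R3) of simple normal programs in Theorem~\ref{th:inf} are classical \cite{MNR,Sch}. Under the GL semantics, disjunction does not raise them \cite{EG97}, whereas under the rational semantics it does. Function-free epistemic programs with variables were analysed over the GL semantics in \cite{EFHW}. We know of no earlier classification of world view problems with function symbols.

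\section{Conclusion}\label{sec:concl}

One rule beyond the simple normal fragment gives the rational semantics its full propositional complexity. Bounding the number of disjunctive or complex rules is therefore of little help to a solver. Bounding the primal treewidth yields linear time, and under ETH Table~\ref{tab:tw} gives the price. With function symbols the semantics reaches $\Sigma^1_4$, and the existence of a world view can depend on the set-theoretic universe.

Our running times are stated for the primal graph, in which a long rule forces a large bag. It would be useful to have equally sharp bounds for graphs that represent formulas by their syntax trees.

\appendix

\section{Proofs of Theorems and Lemmas}\label{app}

\subsection{The transformations}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
(i) Let $\cJ$ be closed, and let $S$ be the set of selected formulas that hold throughout $\cJ$. If $S\cup\neg I^-\models\body(r)$, then $\body(r)$ holds throughout $\cJ$, so $\sel(r)\in S$. Hence $S_\sel\subseteq S$, and all members of $\cJ$ are models of $S_\sel\cup\neg I^-$. Since $\{I\}$ is closed, $I$ is such a model. The family of all these models is closed by the definition of $S_\sel$.

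(ii) If $p\in I$ occurs in no head, then $\{I\setminus\{p\},I\}$ is closed. If $J\subsetneq I$ are models of a normal program, then $\{J,I\}$ is closed.

(iii) Write $\alpha=I\cap U$ and $J=I\setminus U$. Then $I$ is a model of $\Pi$ iff $\alpha$ is a model of $\Pi_1$ and $J$ is a model of $\Pi_2[\alpha]$. A selection for $I$ is a pair of selections for $\alpha$ and $J$.

Suppose that these support $\alpha$ and $J$, and let $\cJ$ be closed for $\Pi$. The family $\{K\cap U\mid K\in\cJ\}$ is closed for $\Pi_1$, so it equals $\{\alpha\}$. Then $\{K\setminus U\mid K\in\cJ\}$ is closed for $\Pi_2[\alpha]$, so it equals $\{J\}$. Thus $\cJ=\{I\}$.

Conversely, if $\cJ_1$ is closed for $\Pi_1$, then $\{K\cup J\mid K\in\cJ_1\}$ is closed for $\Pi$, because the selected heads of $\Pi_2$ hold in $J$ and do not mention $U$. If $\cJ_2$ is closed for $\Pi_2[\alpha]$, then $\{\alpha\cup K\mid K\in\cJ_2\}$ is closed for $\Pi$. So if $I$ is supported, then $\cJ_1=\{\alpha\}$ and $\cJ_2=\{J\}$.
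\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unsat}]
Let $\alpha'=\{x'\mid x\in\alpha\}$ for $P_2$ and $P_3$, and let $\alpha'=\emptyset$ for $P_1$. The only model of $P_i[\alpha]$ that consists of head atoms is $I=\alpha'\cup Y\cup\{p\}$. Every member of a closed family includes $\alpha'$ and contains no other primed atom.

If $\varphi(\alpha,Y)$ is unsatisfiable, the rules built from $\varphi$ force $p$ to hold throughout every closed family. Then all of $Y$ does too, so $I$ is well-supported.

If $\beta\subseteq Y$ satisfies $\varphi(\alpha,Y)$, then $\{\alpha'\cup\beta,I\}$ is closed. Indeed, the bodies $p$ and $\neg\varphi(\alpha,Y)$ fail in $\alpha'\cup\beta$, the bodies of the constraints fail in $I$, and all facts hold in both sets. So $I$ is not well-supported.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dis}]
(i) By splitting, the well-supported models of $\Nor(P)[\alpha]$ are $\{\bar a\}$ and the sets $\{a\}\cup J$ with $J\in\WS(P[\alpha])$. They are answer sets because the program is normal.

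(ii) Let $\gamma=\alpha\cup\zeta$ and $M=A\cup\{a\}$. We claim that
\begin{equation}\label{eq:ws}
\WS(\Dis(P)[\gamma])=\WS(P[\gamma])\cup\{M\}.
\end{equation}
A well-supported model that contains $a$ must equal $M$. The set $M$ is a model. If $a$ is selected from the fact $a\mid H_0$, then $a$, and hence all of $A$, holds throughout every closed family. So $M$ is well-supported.

Now let $a\notin I$. Then $I$ is a model of $\Dis(P)[\gamma]$ iff it is a model of $P[\gamma]$, and the selection must pick $H_0$. As $a$ is false in all subsets of $I$, the two programs have the same closed families. This proves (\ref{eq:ws}).

The members of $\WS(P[\gamma])$ are pairwise incomparable proper subsets of $M$. So the family (\ref{eq:ws}) has a minimal member, and $M$ is minimal iff $P$ rejects $\gamma$. By splitting, the well-supported models of $(\Ch(Z)\cup\Dis(P))[\alpha]$ consist of the encoding of some $\zeta$ and a member of (\ref{eq:ws}). Models with different $\zeta$ are incomparable, and (ii) follows.

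(iii) Let $T_j=\{e,z\}\cup\{e_i\mid i\ge j\}$. If $a$ is true, the only well-supported model of (\ref{eq:down}) is $T_0$. If $a$ is false, the models of (\ref{eq:down}) over its head atoms are the sets $T_j$. Each is supported by selecting $e_i$ for $i\geq j$ and $e$ for $i<j$.

By splitting, $\WS(\Dis^\infty(P)[\gamma])$ thus consists of $M\cup T_0$ and the sets $J\cup T_j$ with $J\in\WS(P[\gamma])$ and $j\in\mathbb N$. None of the latter is minimal, since $T_{j+1}\subsetneq T_j$. The former is minimal iff $P$ rejects $\gamma$. We conclude as in (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epi}]
Call (\ref{eq:guess}) and (\ref{eq:mode}) the bottom, and (\ref{eq:kill}) the top. Their reducts are simple normal programs up to equivalence of bodies. By splitting, a well-supported model of $\Epi(G)^\Phi$ consists of a stable model of the bottom, a well-supported model of $G$ on the resulting input, and a stable model of the top for the resulting values of $a$ and $\on$. For $\xi\subseteq Z$ put $N_Z(\xi)=\{\naf\bar x\mid x\in\xi\}\cup\{\naf x\mid x\in Z\setminus\xi\}$, and let
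\[
\Phi_\sigma=\{\naf v\}\cup N_W(\sigma),\qquad
\Phi_{\sigma,\alpha}=\Phi_\sigma\cup\{\naf\neg\on\}\cup N_X(\alpha).
\]

\emph{Every candidate $\Phi$ has one of these forms.} If $\naf v\notin\Phi$, the only rule for $v$ has $\neg v$ in its body. Then $v$ is false in all answer sets and $\naf v$ is true, a contradiction. So $\naf v\in\Phi$. It follows that $\naf\neg u\notin\Phi$, since otherwise $v$ would be a fact.

If $\naf\neg\on\in\Phi$, then $\on$ is true and $\off$ is false in all answer sets. Otherwise the rule for $\on$ becomes $\on\leftarrow\on$. Then $\off$ and all $x,\bar x$ with $x\in X$ are true in all answer sets, so $\Phi$ contains neither $\naf x$ nor $\naf\bar x$ for these $x$.

Finally, let $x\in W$, or let $x\in X$ and $\naf\neg\on\in\Phi$. If $\Phi$ contained both $\naf x$ and $\naf\bar x$, both atoms would be facts and both negations would be false. If it contained neither, every answer set would lack one of $x,\bar x$, and one negation would be true. So $\Phi$ contains exactly one of them.

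\emph{Which of these sets are candidates.} For each of them the bottom has exactly one stable model, and this model gives the epistemic negations of the bottom the required truth values. The input of $G$ is $\sigma\cup X$ for $\Phi_\sigma$, and $\sigma\cup\alpha$ for $\Phi_{\sigma,\alpha}$. The top becomes $\{u\leftarrow a\wedge\on,\ v\leftarrow u\}$.

Hence the well-supported models of the reduct arise from those of $G$ by adding the fixed bottom model, and adding $u,v$ when $a$ and $\on$ hold. This map preserves and reflects inclusion. So the answer sets correspond, and there is at least one. The guess is a candidate iff no answer set contains $u$. Therefore every $\Phi_\sigma$ is a candidate, and $\Phi_{\sigma,\alpha}$ is a candidate iff $R(\sigma\cup\alpha)$ fails.

(i) The only strict inclusions among these sets are $\Phi_\sigma\subsetneq\Phi_{\sigma,\alpha}$. So $\Phi_\sigma$ is maximal iff $\forall\alpha\,R(\sigma\cup\alpha)$. The atom $\off$ holds exactly for the candidates $\Phi_\sigma$.

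(ii) The fact $\on$ forces $\naf\neg\on$ into every candidate and has no effect on the reducts for such sets. So the candidates are the sets $\Phi_{\emptyset,\alpha}$ for which $R(\alpha)$ fails, and all of them are maximal.

(iii) Add (\ref{eq:up}) to the bottom. In a stable model of its reduct, $f_i$ holds iff $\on$ holds and $\naf\neg f_i\in\Phi$. If $\on$ is false, a candidate therefore contains no $\naf\neg f_i$, and the new constraints are satisfied. If $\on$ is true, the constraints say that $\{i\mid\naf\neg f_i\in\Phi\}$ is a finite initial segment of $\mathbb N$. So the candidates are all $\Phi_\sigma$, and the sets $\Phi_{\sigma,\alpha}\cup\{\naf\neg f_i\mid i<j\}$ such that $j\in\mathbb N$ and $R(\sigma\cup\alpha)$ fails. None of the latter is maximal, and $\Phi_\sigma$ is maximal iff $\forall\alpha\,R(\sigma\cup\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
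For (R1) we have $\ell=j$, and Lemma~\ref{lem:closed}(ii) applies. For the other tasks, $G$ defines $\Psi_{j+d}$ by Lemma~\ref{lem:dis}. We have $\ell=j+d$ for (R2) and (R3), $\ell=j+d+1$ for (E1), and $\ell=j+d+2$ for (E2). The first case is immediate, and the others are Lemma~\ref{lem:epi}(ii) and (i). After deleting the atoms $a,\bar a,b,\on,\off,u,v$, the primal graph is that of $P$ with pendant vertices $\bar x$ attached to inputs. This gives the bound on the treewidth.
\end{proof}

\subsection{Few exceptional rules}

\begin{proof}[Proof of Theorem~\ref{th:few}]
Apply Lemma~\ref{lem:generic} with $j=1+c$, so that $\ell=h+c$.

For (i), let $P$ consist of $\Ch(V_1)$ and, for each clause of $\varphi$, the constraint whose body lists the complements of its literals. This is a simple test for $\Psi_1$. For (ii) and (iii), take $P=\Ch(V_2)\cup P_1$ with $Y=V_1$. For (iv), take $P=\Ch(V_2)\cup P_2$ with $Y=V_1$, and choose $H_0=p\vee\varphi'$. Both are tests for $\Psi_2$ by Lemma~\ref{lem:unsat}.

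Apart from replacing $H_0$ by $a\mid H_0$, the generic reduction only adds literals to bodies and adds simple normal rules. So the exceptional rules are as listed. For (R1) in case (iv), we obtain the listed form by replacing the fact $H_0$ with $a\mid H_0$ and $\bot\leftarrow a$. The upper bounds are those of \cite{SE25}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Hardness is Theorem~\ref{th:few}(ii). For membership, let $\Pi=N\cup\{r\}$ be epistemic-free, with $N$ simple and normal. We show that recognizing answer sets of $\Pi$ is in coNP.

For a model $K$ of $N$, let $L(K)\subseteq K$ be the least model of the GL-reduct $N^K$, and let $\cJ_K=\{J\mid L(K)\subseteq J\subseteq K\}$. By Lemma~\ref{lem:closed}(i), $\cJ_K$ is the largest closed family for $N$ and $K$.

Let $I\in\WS(\Pi)$, and let $J\subsetneq I$ be a model of $N$. From $N^I\subseteq N^J$ we get $L(I)\subseteq L(J)$, so $\cJ_J\subseteq\cJ_I$ and $\cJ_I\neq\{I\}$. Hence $\cJ_I$ is not closed for $\Pi$ under a selection that supports $I$. Only $r$ can be responsible, so $\body(r)$ holds throughout $\cJ_I$. It therefore holds in $J$ and throughout every family that is closed for $N$ and $J$. Consequently,
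\[
J\in\WS(\Pi)\iff J\text{ is a stable model of }N\cup\{q\}\text{ for some head atom }q\text{ of }r.
\]
This also holds if $J\subsetneq I$ is not a model of $N$, as both sides are then false.

Thus $I$ is an answer set iff $I\in\WS(\Pi)$ and no $J\subsetneq I$ satisfies the right-hand side. The second condition is in coNP. So is the first, since there are only linearly many selections and well-supportedness for normal programs is in coNP \cite[Theorem~9]{SE25}.

The bounds for (R1)--(R3) follow by guessing an answer set. Up to equivalence of bodies, every epistemic reduct of a program in the class has the form $N\cup\{r\}$. So a $\Sigma^p_2$ oracle suffices to check a candidate and to evaluate a query in it, which puts (E1) in $\Sigma^p_3$. Maximality of a candidate is in $\Pi^p_3$, which puts (E2) in $\Sigma^p_4$.
\end{proof}

\subsection{Treewidth}

\begin{proof}[Proof of Lemma~\ref{lem:aut}]
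Let $\chi^+(t)$ be the union of the bags of $t$ and its parent, if any. Given a model $I$ and a selection, we define for each node $t$ a set $E_t$ of \emph{items} and a set $\Gamma_t$ of definite clauses over $E_t$ such that:
\begin{enumerate}
\item[(a)] $E_t$ depends only on $I\cap\chi^+(t)$, and $\Gamma_t$ only on this set, the rule at $t$ and its selected head;
\item[(b)] the nodes $t$ for which $E_t$ contains a given item are connected;
\item[(c)] the selection supports $I$ iff all items are derivable from $\bigcup_t\Gamma_t$.
\end{enumerate}
Call a rule \emph{active} if its body is true in $I$.

\emph{Atomic heads.} Let $E_t=I_t$. If the rule $r$ at $t$ is active, $\Gamma_t$ contains $\sel(r)\leftarrow S$ for each $S\subseteq I_t$ such that $\body(r)$ holds in all $J$ with $S\subseteq J\subseteq I_t$. The derivable items are those of $S_\sel$, so (a)--(c) hold.

\emph{General heads.} Let $E_t$ consist of the pairs $(s,J)$ where $s$ is $t$ or its parent and $J\subsetneq I_s$. The item $(s,J)$ expresses that $J$ has been excluded as a value on the bag of $s$. There are two kinds of clauses in $\Gamma_t$.
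\begin{enumerate}
\item[(1)] Let $s,s'$ be $t$ and its parent, in either order, and let $J\subseteq I_s$ differ from $I$ on $\chi(s)\cap\chi(s')$. There is a clause with head $(s,J)$ whose premises are all $(s',J')$ such that $J'\subseteq I_{s'}$ agrees with $J$ on $\chi(s)\cap\chi(s')$.
\item[(2)] Let the rule $r$ at $t$ be active, and let $J\subseteq I_t$ falsify $\sel(r)$. There is a clause with head $(t,J)$ whose premises are all $(t,J')$ such that $J'\subseteq I_t$ falsifies $\body(r)$.
\end{enumerate}
All pairs mentioned are items, and (a) and (b) are clear. We prove (c).

Let $\cJ$ be closed. Call an item \emph{realized} if it has the form $(s,K\cap\chi(s))$ with $K\in\cJ$. A clause with a realized head has a realized premise. For (1), use the same $K$. For (2), $\sel(r)$ fails in $K$, so $\body(r)$ fails in some member of $\cJ$. Hence no realized item is derivable. If $\cJ\neq\{I\}$, there is a realized item.

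Conversely, suppose that some item is not derivable. Let $\cJ_t$ consist of $I_t$ and all $J$ for which $(t,J)$ is an underivable item. For adjacent nodes $s,s'$, each $J\in\cJ_s$ agrees on $\chi(s)\cap\chi(s')$ with some member of $\cJ_{s'}$. This member is $I_{s'}$ if $J$ agrees with $I$ there, and it exists by (1) otherwise. Proceeding outwards from $t$ along the tree, we can therefore extend every $J\in\cJ_t$ to a member of
\[
\cJ=\{K\subseteq I\mid K\cap\chi(s)\in\cJ_s\text{ for all }s\}.
\]
In particular $\cJ\neq\{I\}$. If the body of the rule $r$ at $t$ holds throughout $\cJ$, then it holds throughout $\cJ_t$, so all premises in (2) are derivable. Then $\sel(r)$ holds throughout $\cJ_t$, and hence throughout $\cJ$. So $\cJ$ is closed, and (c) follows from Lemma~\ref{lem:closed}(i).

\emph{The automaton.} All items are derivable iff they have a linear order in which each item is the head of a clause whose premises precede it. Linear orders $<_t$ on the sets $E_t$ that agree at adjacent nodes have a common linear extension. To see this, add the nodes one at a time from the root. By (b), each new $E_t$ meets the earlier sets only within the set of its parent, and two linear orders that agree on their common elements can be merged.

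A state of $t$ consists of a value for $I\cap\chi^+(t)$, a linear order $<_t$ on $E_t$ and a set $D_t\subseteq E_t$. A transition at $t$ requires the following.
\begin{itemize}
\item The label is $I_t$, and it satisfies the rule at $t$. The truth values and the order agree with those of the children on common elements.
\item For some selection of a head at $t$, the set $D_t$ consists of those items of $E_t$ that lie in $D_{t'}$ for a child $t'$ or are the head of a clause in $\Gamma_t$ whose premises precede them in $<_t$.
\item $E_{t'}\setminus E_t\subseteq D_{t'}$ for each child $t'$, and $D_t=E_t$ if $t$ is the root.
\end{itemize}
Thus $D_t$ records the items justified in the subtree of $t$, and an item must be justified by the time it is dropped. By (c), the automaton accepts exactly $\WS(\Pi)$. If $|E_t|\le w$ for all $t$, its size is at most $2^{O(k)}\,w!\,2^w$. We have $w=O(k)$ for atomic heads and $w=2^{O(k)}$ in general.
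\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
A decomposition of width at most $5k+4$ can be found in time $2^{O(k)}n$ \cite{Bod}. By copying nodes we bring it into the form fixed in Section~\ref{sec:tw}. The atoms of the query lie in one bag.

\emph{Operations on automata.} Intersection multiplies sizes, and projecting away a component of the labels preserves size. The complement of an automaton of size $N$ has size $2^N$: its state at $t$ is the set of states reached by runs on the subtree of $t$, and this set must be empty at the root. Now let an automaton of size $N$ accept a set $\cL$ of pairs $(\lambda,\mu)$ of labellings. We need two further operations, each of which gives size $2^{O(N)}$.

\emph{Minimization.} Suppose that the $\mu$-labels of each node are preordered. Write $\mu'<\mu$ if $\mu'(t)\le\mu(t)$ at all nodes and the inequality is strict at some node. This relation has an automaton of size $2$. By intersection, projection and complement we obtain an automaton of size $N2^{2N}$ for the pairs $(\lambda,\mu)\in\cL$ such that no $(\lambda,\mu')\in\cL$ has $\mu'<\mu$.

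\emph{Collection.} Suppose that each $\lambda(t)$ is a set of $\mu$-labels. We want to accept those $\lambda$ with $\lambda(t)=\{\mu(t)\mid(\lambda,\mu)\in\cL\}$ for all $t$. Given $\lambda$, let $U_t$ be the set of states of $t$ reached by runs on its subtree, and let $V_t$ be the set of states of $t$ used in complete runs, in both cases for arbitrary $\mu$. Call a transition at $t$ \emph{live} if its first label is $\lambda(t)$, its state lies in $V_t$, and its state for each child $t'$ lies in $U_{t'}$.

Runs on a subtree that reach the same state can be exchanged. So the live transitions are exactly those used in complete runs. The sets $U_t$ are determined bottom-up by the transitions. The sets $V_t$ are determined top-down: $V_t=U_t$ at the root, and $V_{t'}$ consists of the states of $t'$ in live transitions at its parent. The new automaton has states $(U_t,V_t)$. It checks these local equations, and that $\lambda(t)$ is the set of second labels of the live transitions at $t$.

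\emph{Answer sets.} Let $N_0$ be the size given by Lemma~\ref{lem:aut}. For (R1) it suffices to test whether that automaton accepts anything, as a finite program has an answer set iff it has a well-supported model. The same automaton accepts $\AS(\Pi)$ if $d=0$. If $d=1$, we apply minimization with respect to inclusion. This gives an automaton of size $\exp_d(O(N_0))$ for $\AS(\Pi)$. For (R2) and (R3), we restrict the label at the node of the query and test emptiness.

\emph{World views.} Let $\lambda(t)$ range over the nonempty families of subsets of $\chi(t)$. Obtain $\Pi^\lambda$ by replacing each $\naf F$ in the rule at $t$ by $\top$ if it is true in $\lambda(t)$, and by $\neg F$ otherwise. By the last sentence of Lemma~\ref{lem:aut}, the construction above yields an automaton of size $\exp_d(O(N_0))$ for the pairs $(\lambda,I)$ with $I\in\AS(\Pi^\lambda)$. Collection gives an automaton of size $\exp_{d+1}(O(N_0))$ for the labellings with
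\begin{equation}\label{eq:valid}
\lambda(t)=\{I\cap\chi(t)\mid I\in\AS(\Pi^\lambda)\}\quad\text{for all }t.
\end{equation}
If (\ref{eq:valid}) holds, then $\AS(\Pi^\lambda)\neq\emptyset$, and an occurrence of $\naf F$ is replaced by $\top$ iff $\naf F$ is true in $\AS(\Pi^\lambda)$. So $\Pi^\lambda=\Pi^\Phi$ for a candidate $\Phi$. Conversely, for a candidate $\Phi$, the restrictions of $\AS(\Pi^\Phi)$ to the bags satisfy (\ref{eq:valid}). An emptiness test therefore decides (E1).

For (E2), put $\lambda'(t)\le\lambda(t)$ if every epistemic negation of the rule at $t$ that is true in $\lambda(t)$ is true in $\lambda'(t)$. The minimal solutions of (\ref{eq:valid}) correspond to the maximal candidates. Minimization gives an automaton of size $\exp_{d+2}(O(N_0))$ for them. The truth of the query depends only on the label at its node.

\emph{Running time.} In every case the last automaton has size $\exp_{h-1}(O(N_0))$. This is $\exp_h(O(k\log k))$ for atomic heads and $\exp_{h+1}(O(k))$ in general. A node has $2^{O(k)}$ labels for (R1)--(R3), and $\exp_2(O(k))$ labels for (E1) and (E2), where $h\ge2$. The work at a node is polynomial in the numbers of states and labels, and linear in the length of its rule and of the query, if placed there. Summing over the nodes gives the stated bounds.
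\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
We may assume that the tree is rooted and binary. Let $q=\max(1,\lfloor\frac14\log_2\kappa\rfloor)$, $D=2^q$ and $g=\lceil(\kappa+1)/q\rceil$. Both $g$ and $D^3$ are $O(\kappa/\log\kappa)$.

\emph{Step 1: registers.} Colour the variables top-down with $\kappa+1$ colours so that variables in the same bag have different colours. Divide the colours into $g$ groups of at most $q$. For each node $t$ and group $i$, introduce a \emph{register} $(t,i)$. Its values $1,\dots,D$ encode assignments to the variables of $\chi(t)$ whose colour is in group $i$. Introduce the following \emph{conditions}, each given by a nonempty set of at most $D^3$ admissible tuples of values.
\begin{itemize}
\item For adjacent $t,t'$ and each $i$, the registers $(t,i)$ and $(t',i)$ agree on their common variables.
\item For each clause, at one node that contains its variables, the at most three registers holding them satisfy the clause.
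\item For each $x\in X$, one register holding $x$ gets a unary condition that admits all values.
\end{itemize}
The solutions of the conditions encode exactly the satisfying assignments of $\varphi$. Give each node a bag consisting of its own registers and those of its parent. Then replace nodes by paths of copies, so that each node carries exactly one condition and has its registers in the bag. Nodes without a condition get the trivial one, whose only tuple is empty. Finally add \emph{markers} $0,1,\dots,D$ to all bags. Call the resulting bags $\beta(t)$ and their elements \emph{points}. We have $|\beta(t)|\le2g+D+1$.

\emph{Step 2: consistency as acyclicity.} To a tuple $\tau$ associate the arcs $j-1\to j$ between consecutive markers, and the arcs $j-1\to\rho$ and $\rho\to j$ whenever $\tau$ gives the register $\rho$ the value $j$. Choose one admissible tuple at every node and take all their arcs. If a register $\rho$ receives values $j<j'$, there is a cycle $\rho\to j\to\dots\to j'-1\to\rho$. If no register receives two values, place a register with value $j$ at $j-\frac12$; then all arcs go upwards. So the graph is acyclic iff the chosen tuples extend to a solution.

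\emph{Step 3: the test.} For each node $t$, admissible tuple $\tau$ at $t$ and point $w\in\beta(t)$, take the rules
\begin{gather*}
\pick_{t,\tau}\leftarrow\bigwedge_{\tau'\neq\tau}\neg\pick_{t,\tau'},\\
\ok_{t,w}\leftarrow\pick_{t,\tau}\wedge\bigwedge_{w'\to w\text{ an arc of }\tau}\done_{w'}\wedge\bigwedge_{t'\text{ a child of }t,\ w\in\beta(t')}\ok_{t',w}.
\end{gather*}
For each point $w$, add $\done_w\leftarrow\ok_{t,w}$, where $t$ is the topmost node containing $w$, and add $\bot\leftarrow\neg\done_w$. If $t$ carries the condition of an input $x$, add $\bot\leftarrow\pick_{t,\tau}\wedge x$ for each $\tau$ that makes $x$ false, and $\bot\leftarrow\pick_{t,\tau}\wedge\neg x$ for each $\tau$ that makes $x$ true.

The stable models of the first kind of rules pick exactly one tuple at each node. Once the picks and the input are fixed, the rest is a definite program with constraints. It derives $\done_w$ exactly when $\done_{w'}$ has been derived for all arcs $w'\to w$ of picked tuples. So it derives all $\done_w$ iff the graph is acyclic. By splitting and Step~2, the test accepts $\alpha$ iff $\varphi(\alpha,Y)$ is satisfiable.

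For the treewidth, put into the bag of $t$ the atoms $\pick_{t,\tau}$, the input whose condition is at $t$ (if any), the atoms $\done_w$ with $w\in\beta(t)$, and the $\ok$-atoms of $t$ and its children. This is a tree decomposition with bags of size at most $D^3+1+4(2g+D+1)=O(\kappa/\log\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use the theorem of Fichte, Hecher and Pfandler \cite{FHP}: under ETH, for each fixed $\ell\ge1$, closed quantified Boolean formulas with $\ell$ blocks and primal treewidth $\kappa$ cannot be evaluated in time $\exp_\ell(o(\kappa))\cdot n^{O(1)}$. Here the matrix is a CNF if the innermost block is existential, and a DNF otherwise. Negating the formula if necessary, we may assume the former. Splitting long clauses with new innermost variables raises the treewidth by at most a constant. So the bound holds for $\ell$-formulas.

For general programs, take $j=2$, $\ell=h+1$ and the test $P=\Ch(V_2)\cup P_3$ with $Y=V_1$. After deleting $p$, its primal graph is that of $\varphi'$ with paths attached. By Lemma~\ref{lem:generic}, the generic instance has treewidth at most $\kappa+O(1)$. An algorithm with running time $\exp_{h+1}(o(k))\cdot n^{O(1)}$ would thus contradict the theorem.

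For simple programs, take $j=1$ and $\ell=h$. If $h\ge2$, compute a decomposition of $\varphi$ of width $O(\kappa)$ in time $2^{O(\kappa)}n$ \cite{Bod}, which is within $\exp_h(o(\kappa))\cdot n$. Lemmas~\ref{lem:compress} and~\ref{lem:generic} give a simple instance of polynomial size and treewidth $k=O(\kappa/\log\kappa)$. Since $k\log k=O(\kappa)$, an algorithm with running time $\exp_h(o(k\log k))\cdot n^{O(1)}$ would again contradict the theorem. If $h=1$, use the decomposition with a single bag. The same argument then decides 3-SAT with $v$ variables in time $2^{o(v)}$, contrary to ETH.

In both cases we use the default fact $H_0=b$, so the only possible non-normal rule is $a\mid b$.
\end{proof}

\subsection{Function symbols}

\begin{proof}[Proof of Theorem~\ref{th:inf}]
\emph{Membership.} The ground instances form a computable sequence of rules. By compactness, $S_\sel$ is generated by finite derivations. So the statement that $I$ is a model of $\Pi^\Phi$ and $\sel$ is a selection supporting it is arithmetical in $(\Phi,I,\sel)$.

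If $d=0$, the selection is determined by $I$, and $I\in\AS(\Pi^\Phi)$ is arithmetical by Lemma~\ref{lem:closed}(ii). If $d=1$, then $I\in\WS(\Pi^\Phi)$ is $\Sigma^1_1$, and $I\in\AS(\Pi^\Phi)$ is the conjunction of a $\Sigma^1_1$ and a $\Pi^1_1$ condition. In both cases, the statement that some answer set of $\Pi^\Phi$ satisfies a given formula is $\Sigma^1_{1+d}$. This gives the bounds for (R1)--(R3).

Being a candidate, and the truth of a query in a candidate, are built from such statements by Boolean operations and number quantifiers. They are therefore $\Delta^1_{2+d}$. Being a maximal candidate is then $\Pi^1_{2+d}$, so (E1) and (E2) are $\Sigma^1_{3+d}$.

\emph{Hardness.} For sets $V_1,\dots,V_\ell\subseteq\mathbb N$, let $\mathit{code}_j(V)$ be a number that encodes the first $j$ bits of each of them, with $\mathit{code}_0(V)=0$. We use the normal form theorem with set quantifiers \cite[Chapter~16]{Rog}: for every $\Sigma^1_\ell$ set $S\subseteq\mathbb N$ there is a computable relation $\theta$ such that $n\in S$ iff the statement $\Psi_\ell$ of (\ref{eq:psi}) holds with the matrix
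\[
\varphi\ =\ \forall i\,\exists j\ \theta(n,i,\mathit{code}_j(V)).
\]

Identify $\mathbb N$ with the terms over a constant $0$ and a unary symbol $s$, and represent $V_m$ by a unary predicate $v_m$. For $\varepsilon\in\{0,1\}^\ell$, let $\mathit{app}_\varepsilon(C,C')$ say that the code $C'$ extends the code $C$ by the bits $\varepsilon$. Every computable relation is defined by a predicate in the least Herbrand model of a finite definite program over $0$ and $s$ \cite{Apt}. Let $P$ consist of such programs for $\theta$ and all $\mathit{app}_\varepsilon$, the rules $\Ch(V_1)$, and
\begin{gather*}
\mathit{seg}(0,0),\qquad
\mathit{seg}(s(J),C')\leftarrow\mathit{seg}(J,C)\wedge\mathit{app}_\varepsilon(C,C')\wedge\bigwedge_{\varepsilon_m=1}v_m(J)\wedge\bigwedge_{\varepsilon_m=0}\neg v_m(J),\\
\mathit{good}(I)\leftarrow\mathit{seg}(J,C)\wedge\theta(s^n(0),I,C),\qquad\bot\leftarrow\neg\mathit{good}(I).
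\end{gather*}
Once all $V_m$ are fixed, this is a definite program with constraints. It derives $\mathit{seg}(j,C)$ iff $C=\mathit{code}_j(V)$, so the constraints hold iff $\varphi$ does. By splitting, $P$ is a simple test for $\Psi_1$.

Define $G$ as in Section~\ref{sec:generic}. By Lemma~\ref{lem:dis}, it defines $\Psi_{1+d}$. With $\ell=1+d$, the queries $a$ and $\neg a$ give hardness of (R2) and (R3). For (R1) use $P$ if $d=0$, and $\Ch(V_2)\cup\Dis^\infty(P)$ if $d=1$, by Lemma~\ref{lem:dis}(iii). With $\ell=3+d$, $W=V_\ell$ and $X=V_{\ell-1}$, Lemma~\ref{lem:epi}(i) gives hardness of (E2), and Lemma~\ref{lem:epi}(iii) gives hardness of (E1).

Each of these programs is the grounding of finitely many simple rules, computable from $n$. Indeed, we take $A$ to be the set of all ground atoms of the non-input predicates of $P$. Every rule scheme then ranges over all ground atoms of finitely many predicates, and $e_i$ and $f_i$ are written with unary predicates.
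\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L}]
The set of constructible reals is $\Sigma^1_2$ \cite[Chapter~25]{Jech}, so the existence of a non-constructible real is a $\Sigma^1_3$ sentence. Put it in the normal form above and take the program $\Epi^\infty(\Nor(P))$. The normal form theorem and our lemmas are provable in ZFC, and hence so is the equivalence. The sentence is false in the constructible universe and becomes true when a Cohen real is added. On the other hand, instances of (R1)--(R3) are $\Sigma^1_2$ or $\Pi^1_2$ sentences. By Shoenfield's absoluteness theorem \cite[Chapter~25]{Jech}, forcing does not change their truth values.
\end{proof}

\end{document}
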